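# Exact safe minimum circle circumnavigation with two compensator states: a construction and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Shi, Li and Song achieved safe bearing-only circumnavigation of the minimum circle of $n$ stationary targets with a dynamic compensator of order $n$. This paper determines how far that order can be reduced. For a single-integrator agent with noise-free bearings, a compensator of order two is constructed for every $n$. From every safe initial position, it keeps the agent safe and converges to the exact orbit and speed, with error $O(t^{-1/3})$. It reads only the two extreme bearings, and it localizes the circle rather than the individual targets.

Lower bounds are proved for time-invariant compensators with a bounded state, a locally Lipschitz control protocol, and a state equation that is affine in the bearing rates with almost everywhere continuous coefficients. In this class, order one is impossible for $n\ge3$, so two is minimal. Localizing every target as well, through locally Lipschitz outputs, requires order at least $n-1$. Following the convex hull of $n\ge3$ targets instead requires order at least $n$, if the state bound and the Lipschitz constants of all the maps are uniform over the configurations in a disc.

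## 1. Introduction

In monitoring tasks, an agent often has to travel around targets whose positions are unknown. When only bearings are measured, the missing ranges must be made up for by internal states. The number of these states is the order of the dynamic compensator.

Existing bearing-only designs mostly use vector or scalar estimators. The vector estimator of [2] has two states, and it was extended to circular and elliptical orbits around several targets in [3, 4]. The scalar estimator of [5] needs one state per target and guarantees a safety distance. It underlies the convex-circumnavigation pattern of [6], whose orbit turns sharply near the vertices of the convex hull. To obtain a smoother orbit, Wang et al. [1] introduced minimum circle circumnavigation and solved it with $n$ scalar estimators.

However, the algorithm of [1] must follow $n$ labelled bearings and their rates, although its orbit has only three parameters. Sui and Deghat [7] recently removed the bearing rate from the scalar estimator, without reducing the number of states. Disc-shaped targets are treated in [8], but there the circle is itself visible. For the minimum circle of a point set, we know of no published design of order below $n$, and of no lower bound.

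This paper makes three contributions. The lower bounds concern bounded solutions of the compensators in Definition 2.

1. Two states suffice for exact safe minimum circle circumnavigation of any number of stationary targets from noise-free bearings (Theorem 1). Labels, bearing rates and the agent's position are not used.
2. One state does not suffice for $n\ge3$ (Theorem 2). This holds even if the compensator receives its position and all labelled bearings, uses their rates affinely, and is initialized with knowledge of the targets.
3. Two neighbouring tasks need order linear in $n$. Adding locally Lipschitz estimates of all ranges requires $n-1$ states (Theorem 3). For $n\ge3$, convex-circumnavigation with uniformly bounded states and gains requires $n$ states (Theorem 4). This makes precise the claim of [1] that the minimum circle is the easier pattern.

Three ideas are borrowed. Moving an estimate along the normal of a violated half-plane is the relaxation method [9]. Approaching the minimum radius from below, with a deficit that dominates the squared centre error, is the principle of the enclosing-ball algorithms in [10, 11], which need the coordinates of the points. The lower bounds examine steady-state motions, as in output regulation theory [12].

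Section 2 states the problem. Section 3 gives the algorithm, its analysis and the matching lower bound. Section 4 treats the other two tasks, and Section 5 concludes.

## 2. Preliminaries and problem statement

### 2.1. Mathematical preliminaries and notations

Let $\mathbb U$ be the unit circle and $J$ the counterclockwise rotation by $\pi/2$. For a vector $v$, write $\bar v=-Jv$.

**Definition 1.** The agent is at $y\in\mathbb R^2$, and the target configuration is $X=(x_1,\dots,x_n)$.

- $\rho_i=\|x_i-y\|$ is the range of target $i$, $\varphi_i=(x_i-y)/\rho_i$ is its bearing, and $\theta_i$ is the polar angle of $\varphi_i$. Put $\Phi=(\varphi_1,\dots,\varphi_n)$.
- $X_c$ is the convex hull of the targets, and $D=\operatorname{dist}(y,X_c)$.
- $c$ and $r_t$ are the centre and radius of the minimum circle. Put $\rho=\|c-y\|$ and $\varphi=(c-y)/\rho$.
- The positive constants $d$, $r_s$ and $\alpha$ are the enclosing distance, the safety distance and the tangential speed. The orbit radius is $r=r_t+d$.
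- For $D>0$, the *visual arc* is $\mathcal A=\{(x-y)/\|x-y\|:x\in X_c\}$. It is the shorter arc between the two extreme bearings $\varphi_l$ and $\varphi_r$.

The bearing rates satisfy
$$\dot\theta_i=\bar\varphi_i^\top\dot y/\rho_i. \tag{1}$$
The following standard facts will be used.

**Proposition 1.** An enclosing circle is the minimum circle if and only if its centre lies in the convex hull of the targets on it. Consequently $c\in X_c$, the pair $(c,r_t)$ is continuous in $X$, and
$$\max_i\|x_i-p\|^2\ge r_t^2+\|p-c\|^2\qquad\text{for all }p\in\mathbb R^2. \tag{2}$$

For (2), choose a target on the circle with $(x_i-c)^\top(p-c)\le0$; see [10].

**Proposition 2.** Let $D>0$ and let $x$ be the point of $X_c$ nearest to $y$. Then $D\dot D=-(x-y)^\top\dot y$, and $(x'-y)^\top(x-y)\ge D^2$ for all $x'\in X_c$.

**Proposition 3** ([13, 14]).

(a) A locally Lipschitz map does not increase Hausdorff dimension. On an open set, it is differentiable almost everywhere.

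(b) A locally Lipschitz real function $f$ of one variable maps null sets to null sets, and it maps $\{f'=0\}$ to a null set.

(c) A coordinate projection of a Borel set is Lebesgue measurable.

### 2.2. Problem statements

The velocity $\dot y$ is the control input. The three objectives of [1] are:

- **(C)** Circumnavigation: $\rho\to r$ and $\bar\varphi^\top\dot y\to\alpha$.
- **(S)** Safety: $D(t)\ge r_s$ for all $t\ge0$.
- **(L)** Localization: each $\rho_i$ is estimated with an error that tends to zero.

Section 3 concerns (C) and (S). Objective (L) is treated in Section 4.

**Definition 2.** Let $Z$ be an $m$-dimensional smooth submanifold of a Euclidean space, and let $O\subset\mathbb R^2\times\mathbb U^n\times Z$ be open. A *compensator of order $m$* is a system
$$\dot y=G(q),\qquad \dot z=F_0(q)+\sum_{i=1}^nF_i(q)\dot\theta_i,\qquad q=(y,\Phi,z)\in O. \tag{3}$$
The protocol $G$ is locally Lipschitz. The maps $F_0,\dots,F_n$ are Borel, locally bounded, and continuous at almost every point.

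Solutions are locally absolutely continuous and satisfy (3) almost everywhere. A solution is *bounded* if $q(t)$ lies in a compact subset of $O$ for all large $t$.

**Remark 1.** The algorithm of [1] has this form with $m=n$. Take for $O$ the set where its estimated targets are distinct and the argument of the step function in its protocol is positive. For distinct targets, its solutions eventually stay in a compact subset of $O$. Our lower bounds use only large times, so behaviour outside $O$ is irrelevant to them.

## 3. Main results

### 3.1. Proposed algorithm

The state consists of a direction $\nu\in\mathbb U$ and an estimate $R$ of $r_t$. Define
$$\tau=J\nu,\qquad \hat r=R+d,\qquad \ell=\sqrt{\hat r^2-R^2},\qquad \hat c=y-R\nu+\ell\tau .$$
Thus $\|y-\hat c\|=\hat r$. The line through $y$ with normal $\nu$ is tangent to the estimated circle, which has centre $\hat c$ and radius $R$.

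Let $h=\min\{r_s,d-r_s\}$. The bearings enter only through
$$s=\max\Big\{0,\max_{v\in\mathcal A}\nu^\top v\Big\},\qquad \sigma=\min\Big\{1,\frac{2\hat rs}{h}\Big\},\qquad \gamma=\frac{\|\varphi_l-\varphi_r\|}{2}.$$
Here $\sigma>0$ exactly when a target is seen beyond the tangent line, and $\gamma$ is the sine of half the visual angle. The compensator and the control protocol are
$$\dot\nu=\omega\tau,\qquad \dot R=\mu,\qquad\text{where}\quad \omega=\frac{\alpha(1-\sigma)}{\hat r},\quad \mu=\kappa\alpha\Big(\frac h{\hat r}\Big)^8\gamma^4\sigma^2, \tag{4}$$
$$\dot y=\omega(\ell\nu+R\tau)+\alpha\sigma\nu+\mu\Big(\nu-\frac d\ell\tau\Big). \tag{5}$$

This is a compensator of order two, with $Z=\mathbb U\times(-d/2,\infty)$. All its maps are locally Lipschitz on the set $O$ where the bearings lie in an open half-plane. Since $\dot\tau=-\omega\nu$ and $\dot\ell=d\mu/\ell$,
$$\dot{\hat c}=\alpha\sigma\nu. \tag{6}$$

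**Assumption 1.** $D(0)\ge r_s$.

**Assumption 2.** $r_s<d$ and $0<\kappa\le10^{-11}$.

**Assumption 3.** $R(0)=0$, and $\nu(0)^\top\varphi_i(0)\le0$ for all $i$.

The conditions $D(0)\ge r_s$ and $r_s<d$ are those of [1]. Assumption 3 is met by taking $\nu(0)$ opposite to $\varphi_l+\varphi_r$. The bound on $\kappa$ is not optimized. It does not depend on the number, spread or distance of the targets.

Under these assumptions, $R\ge0$, $d\le\ell\le\hat r$, $\mu\le\alpha\sigma$ and $\|\dot y\|\le2\alpha$.

**Remark 2.** If the estimated circle ever contains all the targets, it stops changing, even if it is too large. The main task of the convergence proof is therefore to show that $R$ never exceeds $r_t$.

### 3.2. Stability analysis

#### 3.2.1. Safety

Consider the maximal solution with $D>0$. For a fixed $x\in X_c$, put
$$\xi=\nu^\top(x-\hat c),\qquad \eta=\tau^\top(x-\hat c),\qquad a=\xi-R,\qquad b=\eta+\ell.$$
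Then
$$x-y=a\nu+b\tau,\qquad \dot\xi=\omega\eta-\alpha\sigma,\qquad \dot\eta=-\omega\xi. \tag{7}$$
We first show that a region ahead of the agent stays free of the convex hull.

**Lemma 1.** Under Assumptions 1–3, every $x\in X_c$ satisfies
$$\Theta:=\min\{\xi,\ -\eta,\ \|x-\hat c\|-R-h\}\le0$$
at all times.

*Proof.* Assumption 3 gives $\Theta(0)\le\xi(0)\le0$. The function $\Theta$ is locally Lipschitz. At almost every time, its derivative is that of a term attaining the minimum. It suffices to show that such a term has nonpositive derivative when $0<\Theta<d$.

In that range $\xi>0>\eta$, so $\dot\xi\le0$. The third term has derivative $-\alpha\sigma\xi/\|x-\hat c\|-\mu\le0$.

If the second term attains the minimum, then
$$-\eta\le\|x-\hat c\|-R-h\le\xi-\eta-R-h,$$
so $a\ge h$. Also $0<-\eta<d\le\ell$, so $0<b<\hat r$. Hence $s\ge a/(a+\hat r)\ge h/(2\hat r)$. This gives $\sigma=1$, $\omega=0$ and $\dot\eta=0$. ∎

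**Lemma 2.** Under Assumptions 1–3, the solution exists for all $t\ge0$, and $D(t)\ge r_s$.

*Proof.* Suppose that $0<D<r_s$ at some time, and let $x$ be the nearest point of $X_c$. Since $|b|<r_s<\ell$, we have $\eta<0$. Moreover $\|x-\hat c\|>\hat r-r_s\ge R+h$. Lemma 1 therefore gives $\xi\le0$, and so $a\le0$. By Proposition 2 and (5),
$$D\dot D=-\omega(\ell\xi+R\eta)-(\alpha\sigma+\mu)a+\mu db/\ell .$$
The first two terms are nonnegative.

If $\mu>0$, some $x'\in X_c$ has $a'>0$, that is, $\xi'>R$. By Lemma 1, either $\eta'\ge0$ or $\|x'-\hat c\|\le R+h<\hat r$. In the latter case $|\eta'|<\ell$. In both cases $b'>0$. Proposition 2 gives $aa'+bb'>0$, while $aa'\le0$. Hence $b>0$, and the third term is nonnegative too.

Thus $\dot D\ge0$ whenever $D<r_s$, and Assumption 1 gives $D\ge r_s$. All velocities are bounded, so the solution is global. ∎

#### 3.2.2. Circumnavigation

Equations (4)–(5) keep their form under changes of the units of length and time. In this subsection we therefore take $r=\alpha=1$. Put
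$$e=\hat c-c,\quad V=\|e\|^2,\quad U=\frac V{1+V},\quad g=r_t-R,\quad k=\frac2{h^2},\quad T=4\pi,$$
and let $B=\{t:|\nu^\top e|\le g\}$.

Lemmas 3 and 4 concern any solution of (4)–(5), on an interval where $0\le R\le r_t$ and $D\ge r_s$. On such an interval, $2h\le d\le\hat r\le1$ and $\sigma\ge s$.

The first lemma shows that the centre error can grow only at times in $B$.

**Lemma 3.** We have $\sigma\le k(g+|\nu^\top e|)$, and
$$\dot V\le-\frac{hD}2\sigma^2+kg^2\mathbf 1_B\le-\frac{\sigma^2}k+kg^2\mathbf 1_B. \tag{8}$$

*Proof.* By (6), $\dot V=2\sigma\nu^\top e$, so we may assume $\sigma>0$. Let $x\in X_c$ attain $s$, and put $v=hD\sigma/2\ge\sigma/k$. Then
$$v\le sD\le\nu^\top(x-y)=\nu^\top(x-c)-\nu^\top e-R\le g-\nu^\top e .$$
This proves the first claim and shows that $\nu^\top e<g$.

Outside $B$ we must then have $\nu^\top e<-g$. Hence $v\le-2\nu^\top e$ and $\dot V\le-\sigma v$. On $B$,
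$$\dot V+\sigma v\le\sigma(2g-v)\le\sigma(2g-\sigma/k)\le kg^2. \qquad ∎$$

The next lemma shows that any error is noticed within time $T$.

**Lemma 4.** With $\delta=5\cdot10^{-5}$,
$$S:=\int_{t_0}^{t_0+T}\sigma^2\,dt\ \ge\ \delta\,\hat r(t_0)\big(g(t_0)+U(t_0)\big)^{5/2}.$$

*Proof.* At time $t_0$, put $R_0=R$ and $E=(g+U)/3\le1$. Let $x$ be a target farthest from $\hat c(t_0)$, and write its distance as $R_0+E_0$. By (2),
$$E_0\ge g+\sqrt{r_t^2+V}-r_t\ge g+\frac V{2+\sqrt V}\ge E.$$
Let $\Lambda$ be the integral of $\sigma$ over the interval. Both $\hat c$ and $R$ move by at most $\Lambda$.

*Case 1: $\Lambda\ge E/8$.* The Cauchy–Schwarz inequality gives $S\ge\Lambda^2/T\ge E^2/(256\pi)$.

*Case 2: $\Lambda<E/8$.* Here $\int\omega\,dt\ge T-\Lambda>2\pi$, and $0\le\omega\le1/\hat r(t_0)$. So $\nu$ spends time at least $\hat r(t_0)\sqrt E$ within angle $\sqrt E/2$ of $x-\hat c(t_0)$. At those times,
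$$\nu^\top(x-y)\ge(R_0+E_0)(1-E/8)-R_0-2\Lambda\ge E_0/2,\qquad \|x-y\|\le3+E_0 .$$
Thus $\sigma\ge s\ge E/8$ at those times, and $S\ge\hat r(t_0)E^{5/2}/64$.

In both cases the claim follows, because $3^{5/2}\cdot256\pi<1/\delta$. ∎

We can now exclude overshoot.

**Lemma 5.** Let Assumptions 1–3 hold, let $r_t>0$, and put $\epsilon=10^{-6}r_t/k$. Then $g(t)>0$ for all $t$. If $R(t_0)=r_t/2$, then $\epsilon U(t)\le3g(t)$ for all $t\ge t_0$.

*Proof.* If $R$ never reaches $r_t/2$, there is nothing to prove. Otherwise, $1/2\le\hat r\le1$ from $t_0$ onward, for as long as $g\ge0$. Put $w=(1+V)^{-2}$, so that $\dot U=w\dot V$.

*Step 1: a bound on the growth of $R$.* The targets lie in the minimum disc, so $\gamma\le r_t/\rho$. Since $\rho\ge D\ge h$ and $h\le1/2$,
$$1+V\le1+(\rho+1)^2\le4\rho^2/h^2 .$$
Hence $\gamma^4\le16r_tw/h^4$, and
$$\mu\le\frac{2^{14}\kappa r_t}{k^2}\,w\sigma^2\le\frac{\epsilon}{4k}\,w\sigma^2. \tag{9}$$

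*Step 2: the induction.* Let $t_j=t_0+jT$, and let the subscript $j$ denote evaluation at $t_j$. We prove that $g_j>0$ and $g_j\ge\epsilon U_j$. Both hold for $j=0$. Assume that they hold for $j$.

For $t\in[t_j,t_{j+1}]$, define
$$P(t)=\frac1k\int_{t_j}^tw\sigma^2,\qquad Q(t)=kg_j^2\int_{t_j}^tw\mathbf 1_B .$$
As long as $g\ge0$, (8) and (9) give
$$U(t)\le U_j-P+Q,\qquad g(t)\ge g_j-\frac{\epsilon P}4,\qquad \epsilon Q\le\epsilon kTg_j^2\le\frac{g_j}2. \tag{10}$$
It follows that $\epsilon(U(t)+P)\le3g_j/2$, and therefore $g(t)\ge5g_j/8$. So $g$ cannot reach zero in this interval, and $\epsilon U\le3g$ throughout it.

From now on, evaluate $P$ and $Q$ at $t_{j+1}$. By (10),
$$g_{j+1}-\epsilon U_{j+1}\ge(g_j-\epsilon U_j)+\epsilon\big(\tfrac34P-Q\big).$$
If $g_j\ge2\epsilon U_j$, the right side is nonnegative, because $\epsilon Q\le g_j/2$. It remains to prove that $Q\le3P/4$ when $g_j<2\epsilon U_j$.

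*Step 3: the time spent in $B$.* Assume $g_j<2\epsilon U_j$. Let $\Lambda$, $S$ and $|B|$ be the integrals of $\sigma$, $\sigma^2$ and $\mathbf 1_B$ over $[t_j,t_{j+1}]$. We claim that
$$U_j^2|B|\le3\cdot10^6\,S. \tag{11}$$
If $\Lambda\ge U_j/2$, this follows from $S\ge U_j^2/(4T)$ and $|B|\le T$.

If $\Lambda<U_j/2$, then at times in $B$,
$$|\nu^\top e_j|\le g_j+\Lambda\le U_j\le\sqrt{U_j}\,\|e_j\|.$$
This confines $\nu$ to two fixed arcs of total length at most $2\pi\sqrt{U_j}$. Since $\omega\le2$, the vector $\nu$ makes at most four turns in the interval. On $B$, Lemma 3 gives $\sigma\le2kg_j\le1/2$, so $\omega\ge1/2$ there. Hence $|B|\le16\pi\sqrt{U_j}$. Lemma 4 gives $S\ge\delta U_j^{5/2}/2$, and (11) follows.

*Step 4: closing the induction.* The quantity $\sqrt{1+V}\ge1$ varies by at most $T$ over the interval. Thus $\max w/\min w\le(1+T)^4<4\cdot10^4$. By (11),
$$Q\le4k\epsilon^2U_j^2|B|\max w\le4(k\epsilon)^2(3\cdot10^6)(4\cdot10^4)P\le0.48\,P. \qquad ∎$$

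**Theorem 1.** Let Assumptions 1–3 hold. For every $n$ and every stationary configuration, the solution of (4)–(5) is bounded and achieves (C) and (S). In the original units,
$$0\le r_t-R=O(t^{-2/3}),\qquad \|\hat c-c\|+|\rho-r|+\|\dot y-\alpha\bar\varphi\|=O(t^{-1/3}).$$
The implied constants depend on the parameters, the configuration and the initial state.

*Proof.* Safety is Lemma 2. We keep $r=\alpha=1$ and first assume $r_t>0$. By Lemma 5, Lemmas 3 and 4 apply at all times.

*Step 1: boundedness.* Suppose $\|e(t)\|=M\ge T+2$. Then $U(t)\ge1/2$, and $D\ge\|e\|-2\ge M-T-2$ on $[t,t+T]$. Lemmas 3 and 4 give
$$V(t+T)-V(t)\le-\tfrac h2(M-T-2)\,\delta d\,2^{-5/2}+kT .$$
This is negative for large $M$. As $\|\dot e\|\le1$, the error $e$ is bounded. Together with $0\le R\le r_t$ and $D\ge r_s$, this shows that the solution is bounded.

*Step 2: $g\to0$.* Suppose that $R$ increases to a limit $R_\infty<r_t$. Take a solution in the compact invariant limit set of the trajectory. Along it $R\equiv R_\infty$, so $\gamma\sigma\equiv0$.

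Lemma 4 excludes $\sigma\equiv0$. The case $\sigma\equiv1$ is excluded too, since $\hat c$ would then move along a line at unit speed. By continuity, $0<\sigma<1$ on some open time interval, and there $\gamma=0$.

On that interval all bearings coincide. Since $r_t>0$, the targets determine a line, and the agent moves along it. So $\dot y$ is parallel to $\varphi_1$. As $\|\dot y\|\le1$, we obtain $\nu^\top\dot y\le s<h/(2\hat r)$. But (5) gives
$$\nu^\top\dot y=(1-\sigma)\ell/\hat r+\sigma\ge d/\hat r,$$
a contradiction. Hence $g\to0$, and Lemma 5 gives $V=O(g)$.

*Step 3: the rate.* The arc $\mathcal A$ contains $\varphi$, and $\nu^\top\varphi=-(R+\nu^\top e)/\rho\to-r_t$. When $\sigma>0$, it also contains a vector $v$ with $\nu^\top v>0$. So for large $t$, $\sigma>0$ implies $\gamma\ge r_t/4$. By (4) and Lemma 4, there is $C>0$ such that
$$g(t+T)\le g(t)-Cg(t)^{5/2}$$
for large $t$. Thus $g^{-3/2}$ grows by at least $3C/2$ over each interval of length $T$. This gives $g=O(t^{-2/3})$ and $\|e\|=O(t^{-1/3})$.

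If instead $r_t=0$, then $\gamma\equiv0$ and $R\equiv g\equiv0$. By Lemma 3, $V$ is nonincreasing. By Lemma 4, it satisfies a recursion of the same form, so again $\|e\|=O(t^{-1/3})$.

In both cases, $|\rho-r|\le\|e\|+g$ and $\sigma\le k(g+\|e\|)$. Also, (5) reads $\dot y=J(y-\hat c)/\hat r+O(\sigma)$, whereas $\bar\varphi=J(y-c)/\rho$. The remaining estimates follow. ∎

### 3.3. Minimality of the order

The lower bounds rest on limiting motions. The next lemma also covers *convex-circumnavigation* [6]. This means that $D\to d$ and $\bar\psi^\top\dot y\to\alpha$, where $\psi$ is the unit vector from $y$ to the nearest point of $X_c$. Its orbit is the curve $D=d$.

**Lemma 6.** Suppose that a solution of (3) eventually stays in a compact set $K\subset O$ and achieves (C) or convex-circumnavigation. Let $y_0$ be any point of the corresponding orbit. Then some shifts $q(t_j+\cdot)$, with $t_j\to\infty$, converge locally uniformly to a curve $q^*:\mathbb R\to K$ with these properties:

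1. $y^*(0)=y_0$, and $y^*$ traverses the orbit counterclockwise at speed $\alpha$.
2. $\dot y^*=G(q^*)$ at all times.
3. The equation for $\dot z^*$ in (3) holds at each time $t$ at which all $F_i|_K$ are continuous at $q^*(t)$.

*Proof.* Eventually all ranges exceed $d/2$, so $\dot q$ is bounded by (1) and (3). The Arzelà–Ascoli theorem gives a limit of shifts. Since $G$ is continuous, the velocities $\dot y$ converge too. Thus the limit satisfies property 2 and traverses the orbit at speed $\alpha$. A further shift gives $y^*(0)=y_0$.

For property 3, use (1) to write $\dot z=f(q)$, where $f|_K$ is continuous at $q^*(t)$. Given $\varepsilon>0$, on a small interval about $t$ all late shifts satisfy $\|\dot z-f(q^*(t))\|\le\varepsilon$ almost everywhere. Integrate, pass to the limit, and let $\varepsilon\to0$. ∎

Call a configuration *acute* if exactly three targets lie on its minimum circle and they form an acute triangle. For $n\ge3$, the acute configurations form a nonempty open subset of $\mathbb R^{2n}$.

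The idea of the next proof is that a single state is used up in storing the heading. The curvature of the orbit must then be an affine function of the bearing rates, and the geometry rules this out.

**Theorem 2.** Let $n\ge3$, and fix a compensator of order at most one in the sense of Definition 2. For almost every acute configuration, no bounded solution achieves (C).

*Proof.* By adding an unused state if necessary, assume $m=1$.

*Step 1: coordinates.* Fix an acute configuration with $x_1,x_2,x_3$ on the minimum circle. Choose a point of its orbit from which none of these three lines of sight is tangent to that circle.

Consider the nearby pairs $(X,y)$ with $y$ on the orbit of $X$. They have smooth local coordinates $(p,r)$, where
$$p=(y,\Phi,\vartheta,\rho_4,\dots,\rho_n)$$
and $\vartheta$ is the polar angle of $\varphi$. Indeed, $c=y+r\varphi$ and $r_t=r-d$. For $i\le3$ and $\beta_i=\theta_i-\vartheta$, the law of cosines gives
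$$\frac1{\rho_i}=\frac{r\cos\beta_i\pm\sqrt{(r-d)^2-r^2\sin^2\beta_i}}{2rd-d^2}. \tag{12}$$
The radicands are positive and the signs are locally constant. We restrict $(p,r)$ to a small box.

*Step 2: a necessary identity.* Let $N\subset O$ be a Borel null set outside which $G$ is differentiable and all $F_i$ are continuous. Put
$$Z(p)=\{z:(y,\Phi,z)\in O,\ G(y,\Phi,z)=\alpha\bar\varphi\}.$$
Suppose that the configuration given by $(p,r)$ admits a bounded solution achieving (C). Lemma 6 provides a limiting motion through a point $q=(y,\Phi,z)$ with $z\in Z(p)$.

If $q\notin N$, we may differentiate $\dot y^*=G(q^*)$ at time zero:
$$\alpha^2\varphi/r=\mathrm dG(q)\,\dot q^*(0).$$
By (1) and (3), $\dot q^*(0)$ is affine in the inverse ranges, with coefficients determined by $q$. Also $\varphi=JG(q)/\alpha$. Taking the inner product with $\varphi$ gives
$$\frac1r=A_0(q)+\sum_{i=1}^n\frac{A_i(q)}{\rho_i}, \tag{13}$$
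where the $A_i$ are Borel functions of $q$ alone.

Let $\Sigma$ be the set of $(p,r)$ for which some $z\in Z(p)$ satisfies either $q\in N$ or (13). It is measurable by Proposition 3(c). We show that it is null.

*Step 3: the heading leaves countably many states.* For almost every $(y,\Phi)$, the slice of $N$ is null in $Z$. Fix such a pair, and let $f(z)$ be the first component of $G(y,\Phi,z)$.

Apply Proposition 3(b) in countably many charts. For almost every $\vartheta$, the level set $f=\alpha\sin\vartheta$ avoids the slice of $N$, and $f'\ne0$ at each of its points. These points are isolated, so the level set is countable. It contains $Z(p)$, because $\sin\vartheta$ is the first component of $\bar\varphi$.

*Step 4: each state serves countably many radii.* Fix such a $p$ and a state $z\in Z(p)$. If (13) held for uncountably many $r$, then by (12) and analyticity it would hold on an interval.

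Each radicand in (12) is a product of real linear factors in $r$. The identity would therefore continue holomorphically to the upper half-plane. Let $r\to0$ there. Since $d>0$, the expressions (12) stay bounded, and $\rho_4,\dots,\rho_n$ are fixed. But $1/r$ is unbounded, a contradiction.

Steps 3 and 4 and Tonelli's theorem show that $\Sigma$ is null. The configuration $X$ and the polar angle of $y-c$ are also smooth coordinates on the same set of pairs. Hence the successful configurations near the fixed one form a null set. Countably many such neighbourhoods cover all acute configurations. ∎

**Corollary 1.** Let $n\ge3$ and $r_s<d$. Consider the compensators of Definition 2 that achieve (C) and (S) with a bounded solution, for every configuration and every initial position with $D(0)\ge r_s$. Their least order is two.

## 4. Extension to localization and convex-circumnavigation

We first restore objective (L).

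**Theorem 3.** Consider a compensator of order $m$ with a locally Lipschitz output $H:O\to\mathbb R^n$. Suppose that, for every configuration in a nonempty open set, some bounded solution achieves (C) and satisfies $H_i(q)-\rho_i\to0$ for all $i$. Then $m\ge n-1$.

*Proof.* Fix one such configuration, a point $y$ of its orbit, and the resulting bearings $\Phi$. Now vary only the range vector $\boldsymbol\rho$, starting from its value $\boldsymbol\rho^0$.

The function $f(\boldsymbol\rho)=\|c-y\|-r_t$ is continuous and positively homogeneous of degree one, and $f(\boldsymbol\rho^0)=d$. So for each unit vector $u$ near $\boldsymbol\rho^0/\|\boldsymbol\rho^0\|$, the ranges $(d/f(u))\,u$ give a configuration in the open set whose orbit passes through $y$.

By Lemma 6, this range vector equals $H(y,\Phi,z)$ for some $z$. The map $z\mapsto H/\|H\|$ is locally Lipschitz where $H\ne0$, and its image contains an open subset of the unit sphere of $\mathbb R^n$. Proposition 3(a) gives $m\ge n-1$. ∎

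Thus the order in [1] is within one of the minimum when every target must be localized. We next replace the minimum circle by the convex hull, and require no estimates at all.

**Theorem 4.** Let $n\ge3$. Consider a compensator of order $m$ whose maps $G,F_0,\dots,F_n$ are Lipschitz on a compact set $K\subset O$. Suppose that, for every configuration of $n$ distinct targets in a fixed disc, some solution eventually stays in $K$ and achieves convex-circumnavigation. Then $m\ge n$.

*Proof.* Centre the disc at the origin, and write $u(\theta)=(\cos\theta,\sin\theta)$. Let $\beta_j^0=2\pi j/n$. For $\beta\in\mathbb R^n$ with $\|\beta-\beta^0\|_\infty\le\pi/(4n)$, place the targets at the $n$ vertices of the polygon
$$\{x:u(\beta_j)^\top x\le\lambda,\ j=1,\dots,n\}.$$
For small $\lambda>0$, this polygon lies in the disc. Below, $C$ denotes constants independent of $\lambda$. Each vertex is a $C\lambda$-Lipschitz function of $\beta$.

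Let $x_n(\beta)$ be the vertex between sides $n$ and $1$. By Lemma 6, there is a limiting motion $(y_\beta,z_\beta)$ that starts at the orbit point $x_n(\beta)+d\,u(\pi/n)$. It satisfies (3) at all times and completes a lap within time $C$.

Along these motions all ranges are at least $d$. The bearings and inverse ranges are therefore uniformly Lipschitz functions of $x_i-y$. Gronwall's inequality gives, during the first lap,
$$\|\dot y_\beta(t)-\dot y_{\beta'}(t)\|\le C\big(\|z_\beta(0)-z_{\beta'}(0)\|+\lambda\|\beta-\beta'\|\big). \tag{14}$$

The orbit consists of $n$ circular arcs and $n$ straight pieces. Let $t_j$ be the first time at which $y_{\beta^0}$ reaches the midpoint of straight piece $j$. The entry and exit times of each piece are continuous in $\beta$. So for all $\beta$ in some neighbourhood $W_\lambda$ of $\beta^0$, the agent is on piece $j$ at time $t_j$, and
$$\dot y_\beta(t_j)=\alpha Ju(\beta_j),\qquad j=1,\dots,n.$$
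Substituting these velocities into (14) gives
$$\|\beta-\beta'\|\le C\big(\|z_\beta(0)-z_{\beta'}(0)\|+\lambda\|\beta-\beta'\|\big),\qquad\beta,\beta'\in W_\lambda .$$
Choose $\lambda$ with $C\lambda\le1/2$. Then $z_\beta(0)\mapsto\beta$ is a well-defined Lipschitz map from a subset of $Z$ onto $W_\lambda$. Proposition 3(a) gives $m\ge n$. ∎

**Remark 3.** For the minimum circle, (4)–(5) has the uniformity required in Theorem 4. Suppose the targets lie in a fixed disc of radius $L$. By Theorem 1, $y$ eventually stays within $2L+2d$ of its centre, with $0\le R\le L$ and $\gamma\le L/(L+d/2)$. These bounds define one compact subset of $O$, on which all the maps are Lipschitz. Under the same requirement, therefore, the minimum circle needs two states and the convex hull needs at least $n$.

Theorem 4 does not apply to designs whose gains or states grow without bound as the targets merge.

## 5. Conclusion and future works

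For three or more stationary targets, the least order for exact safe minimum circle circumnavigation is two, among the compensators of Definition 2 with bounded solutions. The two extreme bearings suffice to attain it. Under the Lipschitz hypotheses of Section 4, the order must grow linearly with $n$ if every target is to be localized or if the convex hull is to be followed.

The construction establishes the minimal order, but it is not a practical replacement for [1]. Its proved convergence is only polynomial, and its adaptation gain is very small. Its radius estimate cannot decrease, so no robustness to noise is claimed. It remains open whether two states allow exponential convergence, whether one state suffices for two targets, and whether the bounds of Theorems 3 and 4 are attained.
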